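# Student's *t* Regression and Sequential Subset Selection under the Minimal Design Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-design linear regression with noise of finite variance, the least squares estimate of a coefficient is known to be strongly consistent as soon as its variance tends to zero. We show that the same condition on the design suffices for regression with Student's $t$-distribution, for nearly arbitrary noise. We assume i.i.d. noise, an intercept and a fixed number of covariates. The $t$-distribution has $\nu>1$ degrees of freedom, and its scale is estimated subject to an arbitrary positive lower bound. For every noise distribution, the maximum likelihood slopes attain the least squares rate in probability. A sequential criterion, used to compare the full model with each model that omits one covariate, is likewise consistent. If the noise has a moment of some positive order, however small, both the slopes and the selected subset are strongly consistent. No symmetry, unimodality or bound on leverage is needed, and under Gaussian noise no method can weaken the design condition. Counterexamples show that selection can fail if the scale is fixed or if $\nu\le1$, and that the moment condition cannot simply be dropped.

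## Introduction

A subset of covariates in linear regression can be scored *sequentially*, by how well it predicts each response from the earlier ones. This is the prequential approach of Dawid (1984). Määttä and Roos (2016) proposed making such scores robust by predicting with Student's $t$-distribution, and they asked what is gained by estimating its scale.

In this article, we study how much robustness the $t$-distribution can provide. The design matrix $\boldsymbol Z_n\in\mathbb R^{n\times q}$ consists of the first $n$ rows of a fixed sequence $\boldsymbol z_1,\boldsymbol z_2,\ldots$. We assume throughout that $z_{t,1}=1$ and that $\boldsymbol Z_n$ has rank $q$ for large $n$. The responses are

$$y_t=\boldsymbol z_t\boldsymbol\beta+\varepsilon_t,\tag{1}$$

where the $\varepsilon_t$ are i.i.d. with an unknown distribution $F$. This distribution may be skewed, multimodal or discrete, and it need not have a mean. The *true* subset is $\{1\}\cup\{j:\beta_j\ne0\}$. A method is *consistent* if, for every $\boldsymbol\beta$, it selects this subset with probability tending to one. It is *strongly consistent* if it almost surely does so for all large $n$.

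Three sequential criteria form our background: Predictive Least Squares, or PLS (Rissanen 1986; Wei 1992); Sequentially Normalized Least Squares, or SNLS (Rissanen, Roos, and Myllymäki 2010; Määttä, Schmidt, and Roos 2015); and the PLS/SNLS hybrid of Määttä and Roos. All three center their predictions at the least squares fit. The hybrid was analyzed for noise of finite variance and for bounded designs with a positive definite limit of $\boldsymbol Z_n^{\mathrm T}\boldsymbol Z_n/n$. We will use the $t$-distribution for fitting as well as for scoring, and this allows all of those assumptions to be removed.

We first recall the weakest design condition under which least squares works, and show that it also suffices for the Student's $t$ estimate. We then prove the corresponding result for a sequential criterion. After that, counterexamples isolate the roles of the scale, the degrees of freedom and the tails of the noise. We close with some open problems.

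## Least Squares and Student's *t*

### The Minimal Design Condition

For noise of unit variance, the standard deviation of the $j$'th least squares coefficient is

$$v_{n,j}:=\Big[(\boldsymbol Z_n^{\mathrm T}\boldsymbol Z_n)^{-1}\Big]_{jj}^{1/2}=\max_{\boldsymbol b\ne0}\frac{|b_j|}{|\boldsymbol Z_n\boldsymbol b|},\tag{2}$$

where $|\cdot|$ is the Euclidean norm. Lai, Robbins, and Wei (1979) proved that, for centered noise of finite variance, this coefficient is strongly consistent whenever

$$\lim_{n\to\infty}v_{n,j}=0.\tag{3}$$

Condition (3) allows information to arrive arbitrarily slowly. It also allows the covariates to be nearly collinear or to grow arbitrarily fast.

Less is known about robust methods. Yohai and Maronna (1979) obtained the least squares rate in probability, for arbitrary designs, for M-estimates with a monotone score function. The published almost sure results for M-estimates that we are aware of restrict the design further, typically by making the largest leverage vanish at a prescribed rate (see Wang and Hu 2015). Student's $t$ regression (Lange, Little, and Taylor 1989) has a non-monotone score, and its likelihood can have many local maxima. Gagnon and Hayashi (2023) proved its Bayesian version strongly consistent for Gaussian noise and i.i.d. covariates with sufficiently many moments. Rossell and Rubio (2018) studied Bayes factors for misspecified two-piece normal and Laplace errors under regular designs.

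### The Student's *t* Estimate

Fix $\nu>1$ and $s_0>0$. We write the $t$-density as

$$g_s(x):=c_\nu\,s^{\nu}\,(s^2+x^2)^{-(\nu+1)/2},\tag{4}$$

where $c_\nu$ is a normalizing constant; in the notation of Määttä and Roos, $s^2=\nu\lambda^2$. Let $(\widehat{\boldsymbol\beta}_n,\widehat s_n)$ be any global maximizer of $\prod_{t\le n}g_s(y_t-\boldsymbol z_t\boldsymbol b)$ over $\boldsymbol b\in\mathbb R^q$ and $s\ge s_0$. The bound $s_0$ need not bear any relation to the actual scale of the noise.

Our almost sure results use one assumption on the noise:

$$\mathrm E\big[|\varepsilon_t|^\alpha\big]<\infty\quad\text{for some }\alpha>0.\tag{5}$$

All stable distributions, including the Cauchy, satisfy (5), as do all Pareto distributions. Here and later, $n_0$, $c$ and $C$ are positive constants that depend only on $F$, $\nu$, $s_0$ and $q$. In particular, they do not depend on the design.

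**Theorem 1.** *For every $F$ there is a number $\mu^*$, independent of the design, with the following properties. Let $\boldsymbol\beta^*:=\boldsymbol\beta+(\mu^*,0,\ldots,0)^{\mathrm T}$, and let $m\ge n_0$ be such that $\boldsymbol Z_m$ has rank $q$.*

*(a) The error $|\boldsymbol Z_m(\widehat{\boldsymbol\beta}_m-\boldsymbol\beta^*)|$ is bounded in probability, uniformly in $m$ and the design. In particular, $\widehat\beta_{n,j}-\beta_j=O_P(v_{n,j})$ for $j\ge2$.*

*(b) Under* (5)*, for all $r>0$,*

$$\Pr\Big[\sup_{n\ge m}\big|\boldsymbol Z_m(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta^*)\big|>r\Big]\le Cr^{-c}.\tag{6}$$

*If also* (3) *holds for some $j\ge2$, then $\widehat\beta_{n,j}-\beta_j=O\big(v_{n,j}\log^C(1/v_{n,j})\big)$ almost surely.*

Part (b) is the main difficulty. While $v_{n,j}$ decreases slowly, other directions of the design can produce unboundedly large chance fluctuations of the likelihood. A poor fit therefore cannot be ruled out by comparing it with the true parameter. For least squares, orthogonality makes these fluctuations cancel. We replace orthogonality by a geometric fact about arbitrary designs (Lemma 7). It lets us repair a poor fit on the earlier samples while changing little on the later ones.

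All proofs are given in the appendix.

## The Sequential Student Criterion

For a subset $\gamma\ni1$, let $\mathbb R^\gamma$ be the set of coefficient vectors that vanish outside $\gamma$, and put

$$M_n(\gamma):=\int_{s_0}^\infty\!\int_{\mathbb R^\gamma}\prod_{t=1}^n g_s(y_t-\boldsymbol z_t\boldsymbol b)\,d\boldsymbol b\,ds.\tag{7}$$

This is finite once $n\ge q+2$ and $\boldsymbol Z_n$ has rank $q$. To see this, integrate over $\boldsymbol b$ using $|\gamma|$ linearly independent rows, and bound the other factors by $c_\nu/s$. If $m$ is the first such $n$, our criterion is

$$\mathrm{ST}(\boldsymbol y_{1:n},\boldsymbol Z_n,\gamma):=-\log M_n(\gamma)=-\log M_m(\gamma)-\log\prod_{t=m+1}^n\frac{M_t(\gamma)}{M_{t-1}(\gamma)}.\tag{8}$$

The $t$'th ratio is a predictive density for $y_t$. It is a mixture of $t$-densities whose weights depend only on the earlier samples. Thus (8) has the same log-product form as PLS, SNLS and the hybrid, apart from a start-up term that does not depend on $n$.

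Let $\Gamma:=\{1,\ldots,q\}$. We keep a covariate if removing it from the full model worsens the score:

$$G_{n,j}:=\log\frac{M_n(\Gamma)}{M_n(\Gamma\setminus\{j\})},\qquad\widehat\gamma(n):=\{1\}\cup\{j\ge2:G_{n,j}>0\}.\tag{9}$$

This way of applying a criterion was used by Nishii, Bai, and Krishnaiah (1988). It requires only $q$ scores.

**Theorem 2.** *Let $j\ge2$ satisfy* (3)*. Then, for large $n$,*

$$\begin{aligned}|G_{n,j}-\log v_{n,j}|&\le R_n&&\text{if }\beta_j=0,\\ G_{n,j}&\ge\log(\beta_j^2/v_{n,j})-R_n&&\text{if }\beta_j\ne0,\end{aligned}$$

*where $R_n=O_P(1)$ for every $F$, and $R_n=O(\log\log(1/v_{n,j}))$ almost surely under* (5)*.*

*Hence, if* (3) *holds for all $j\ge2$, the rule* (9) *is consistent for every $F$ and strongly consistent under* (5)*. If* (3) *fails for some $j\ge2$ and the noise is Gaussian, then no method is consistent.*

Thus, on any design where some method is consistent for Gaussian noise, the single rule (9) is consistent for all noise distributions. The implicit penalty $\log(1/v_{n,j})$ equals the increase in $\frac12\log\det(\boldsymbol Z_n^{\mathrm T}\boldsymbol Z_n)$ caused by column $j$. This is the penalty of the Fisher information criterion of Wei (1992).

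The lower bound on the scale can usually be omitted.

**Corollary 3.** *Suppose that $F$ has no atom of mass $\nu/(\nu+1)$ or more. Then the rates for $\widehat\beta_{n,j}$ in Theorem 1, and all of Theorem 2, also hold with $s_0=0$.*

## Counterexamples

The next theorem shows that the estimation of the scale, the condition $\nu>1$ and some restriction on the tails are all needed.

**Theorem 4.** *(a) Let $\boldsymbol z_t=(1,\ t\bmod2)$ and $\boldsymbol\beta=\boldsymbol 0$, and let $\varepsilon_t=\pm a$ with equal probabilities, where $a>s_0$. Suppose that either $0<\nu\le1$, or $\nu>0$ is arbitrary and the scale in* (7) *is fixed at $s_0$. Then $\liminf_n\Pr[2\in\widehat\gamma(n)]\ge1/2$.*

*(b) Let $\nu>1$. There are a noise distribution and a design with $q=3$, satisfying* (3) *for $j=2,3$, for which $\widehat\beta_{n,2}$ is not strongly consistent.*

The mechanism in (a) is the one behind the inconsistent location estimates of Freedman and Diaconis (1982). The example has a balanced design and bounded symmetric noise. Määttä and Roos found the benefit of scale estimation negligible for criteria built on least squares. When a $t$-distribution with fixed $\nu$ also does the fitting, scale estimation can decide whether the criterion is consistent.

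## Discussion and Open Problems

We have extended the consistency theorem of Lai, Robbins, and Wei to Student's $t$ regression, with a moment of any positive order in place of a finite variance. The same argument gives a sequential selection rule that is consistent for every i.i.d. noise under the minimal design condition.

The results have limits. Our constants depend on $F$ and $q$, and we make no claim about small samples. We have not addressed the cost of finding the global maximizer or of evaluating (7). Theorem 2 concerns the rule (9), not the minimizer of (8) over all subsets. Our criterion also differs from the scale-optimized hybrid suggested by Määttä and Roos, which retains least squares predictions.

The exact tail condition for strong consistency remains open. The noise in Theorem 4(b) does not even have a finite logarithmic moment, so there is a wide gap between it and (5). It would also be interesting to know whether a recursive estimate, with a constant cost per sample, can satisfy (6).

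## Appendix: Proofs of Theorems

The proofs require some notation and four lemmas. The constants $c$ and $C$ may change from line to line. For a scalar or vector $w$, let $\phi(w):=\log(1+|w|^2)$. For $a\ge1$,

$$\phi(aw)\le a^2\phi(w),\qquad\phi(w+w')\le2\phi(w)+2\phi(w'),\qquad\frac{|w|^2}{1+|w|^2}\le\phi(w)\le|w|^2.\tag{10}$$

Up to a constant, $-\log g_s(x)$ equals $\ell(x,s):=(\nu+1)\log|(x,s)|-\nu\log s$. We have $\ell(x,s)\ge\log|(x,s)|$. On $s\ge s_0$, the derivatives of $\ell$ of orders one to three are bounded. Since $|(x,s)|$ and $s$ are 1-Lipschitz and at least $s_0$,

$$|\ell(x,s)-\ell(x',s')|\le C\log\big(1+|(x-x',s-s')|\big).\tag{11}$$

Hence $\mathrm E[\ell(\varepsilon-\mu,s)-\ell(\varepsilon,s_0)]$ is finite and smooth for every $F$. By (11) and Fatou's lemma, its ratio to $\log|(\mu,s)|$ has lower limit at least one at infinity. It therefore has a minimizer $(\mu^*,s^*)$ on $s\ge s_0$.

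We move $\mu^*$ into the intercept and divide the responses, the coefficients and $s_0$ by $s^*$. This changes $G_{n,j}$ only by a constant. We may thus assume that $(\mu^*,s^*)=(0,1)$ and $\boldsymbol\beta^*=\boldsymbol\beta$. The first-order conditions are

$$\mathrm E\Big[\frac{\varepsilon}{1+\varepsilon^2}\Big]=0,\qquad\rho:=(\nu+1)\,\mathrm E\Big[\frac1{1+\varepsilon^2}\Big]-\nu\ge0,\tag{12}$$

with $\rho=0$ unless $s_0=1$. For $w=(\mu,s-1)$ with $s\ge s_0$, define

$$f(x;w):=\ell(x-\mu,s)-\ell(x,1)-\rho\,(1-1/s).$$

Then $f(x;0)=0$ and $\mathrm E[\nabla f(\varepsilon;0)]=0$. As a function of $w$, $f$ inherits (11) and the bounds on the derivatives. The inequality $1+|w|\le C(2+|x|)\,|(x-\mu,s)|$ gives

$$f(x;w)\ge\tfrac{\nu+1}2\phi(w)-\tfrac\nu2\phi(w_2)-C\log(2+|x|)\ge\tfrac12\phi(w)-C\log(2+|x|).\tag{13}$$

Let $p:=q+1$. We use the parameter $\theta=(\boldsymbol b-\boldsymbol\beta,s-1)$, which ranges over $\Theta:=\{\theta\in\mathbb R^p:\theta_p\ge s_0-1\}$. For a finite index set $T$, put

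$$w_t(\theta):=(\boldsymbol z_t\theta_{1:q},\theta_p),\qquad S_T(\theta):=\sum_{t\in T}f(\varepsilon_t;w_t(\theta)),\qquad D_T(\theta):=\sum_{t\in T}\phi(w_t(\theta)).$$

A subscript $n$ stands for $T=\{1,\ldots,n\}$, and $\|\theta\|_n^2:=\sum_{t\le n}|w_t(\theta)|^2$. Both $D_T$ and $\|\cdot\|_n$ are defined on all of $\mathbb R^p$, and $\sum_{t\in T}|w_t(\theta)|^2\le e^{D_T(\theta)}$. Up to a term independent of $\theta$, the negative log-likelihood is

$$\Lambda_n(\theta):=S_n(\theta)+n\rho\,\frac{\theta_p}{1+\theta_p}.\tag{14}$$

The first lemma is a quantitative form of the uniqueness of the $t$ location and scale, due to Kent and Tyler (1991); see also Dudley, Sidenko, and Wang (2009).

**Lemma 5.** *For all $w$ with $w_2\ge s_0-1$, we have $\mathrm E[f(\varepsilon;w)]\ge c\,\phi(w)$.*

*Proof.* Let

$$P:=\begin{pmatrix}s^2+\mu^2&-\mu\\-\mu&1\end{pmatrix},\qquad u:=\frac{(1,\varepsilon)^{\mathrm T}}{\sqrt{1+\varepsilon^2}}.$$

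Then $\det P=s^2$ and $u^{\mathrm T}Pu=(s^2+(\varepsilon-\mu)^2)/(1+\varepsilon^2)$. Jensen's inequality gives $\log(u^{\mathrm T}Pu)\ge u^{\mathrm T}(\log P)u$.

Put $h:=-(\log P)_{22}$, so that $(\log P)_{11}=2\log s+h$. The spectral measure of $P$ at the second coordinate vector has mean $P_{22}=1$ and variance $(P^2)_{22}-1=\mu^2$. The second derivative of $-\log$ is at least $\|P\|^{-2}$ on $(0,\|P\|]$, so $h\ge\mu^2/(2\|P\|^2)$. By (12), $\mathrm E[uu^{\mathrm T}]=\operatorname{diag}(\nu+\rho,1-\rho)/(\nu+1)$. Combining these facts,

$$\mathrm E[f(\varepsilon;w)]\ge\rho\Big(\log s-1+\frac1s\Big)+\frac{(\nu-1)\mu^2}{4\|P\|^2}\qquad\text{for all }s>0.\tag{15}$$

If $\rho>0$, the right-hand side is positive for $w\ne0$ and at least $c|w|^2$ near zero.

If $\rho=0$, then $\varepsilon$ is not identically zero. So $\mathrm E[f(\varepsilon;(0,s-1))]$ has a positive second derivative in $\log s$, and its minimum is at $s=1$. Together with (15), this shows that $\mathrm E f$ is positive for $w\ne0$ and has a positive definite Hessian at zero.

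In both cases, the growth at infinity noted above and compactness complete the proof. □

We will use the following consequence of Cramer's rule. If a basis of maximal volume is chosen from a finite set of vectors, then every vector in the set is a combination of that basis with coefficients in $[-1,1]$. Such bases are known as Auerbach bases or barycentric spanners (Awerbuch and Kleinberg 2008). Peeling off extremal rows repeatedly is familiar from work on coresets (Varadarajan and Xiao 2012).

We also use the Vapnik–Chervonenkis (VC) inequality. For $N$ independent random points and a class of sets of VC dimension $d$, the probability that some set's count differs from its expectation by more than $y$ is at most $8(N+1)^de^{-y^2/(32N)}$. The symmetrization proof (Pollard 1984, Chapter II) does not require identical distributions. The positivity sets of a $d$-dimensional space of functions have VC dimension at most $d$.

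**Lemma 6.** *For every finite $T$ there is a random variable $X_T\ge0$ such that, for all $\theta,\theta'\in\Theta$ and $\zeta:=\theta-\theta'$,*

$$S_T(\theta)\ge cD_T(\theta)-X_T,\tag{16}$$

$$|S_T(\theta)-S_T(\theta')|\le C\sqrt{D_T(\zeta)\big(D_T(\zeta)+D_T(\theta)+X_T\big)}.\tag{17}$$

*If $n\ge n_0$ and $\boldsymbol Z_n$ has rank $q$, there is also a non-random matrix $A_n=\operatorname{diag}(W_n,\sqrt n)$ with $c\|\theta\|_n\le|A_n\theta|\le C\|\theta\|_n$ on $\mathbb R^p$, such that*

$$S_n(\theta)\ge\Phi_n(\theta)+cD_n(\theta)-X_n,\qquad\Phi_n(\theta):=\sum_{l=1}^p\phi\big((A_n\theta)_l\big).\tag{18}$$

*The $X_T$ are bounded in probability, uniformly in $T$ and the design. Under* (5)*, $\Pr[X_T>y]\le Ce^{-cy}$.*

*Proof.* *(a) Layers.* Let $T_1:=T$. Let $\mathcal L_k\subseteq T_k$ index a basis of maximal volume for the span of the rows in $T_k$, and let $T_{k+1}:=T_k\setminus\mathcal L_k$. Put $a_k(\theta):=\max_{t\in T_k}|w_t(\theta)|$, with $a_k=0$ if $T_k$ is empty. The $a_k$ are non-increasing, and $a_k\le q\max_{t\in\mathcal L_k}|w_t|$. Hence

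$$\phi(a_k)\le q^2D_{\mathcal L_k},\qquad\sum_{i\ge0}2^i\phi(a_{2^i})\le2\sum_{k\ge1}\phi(a_k)\le2q^2D_T.\tag{19}$$

*(b) Noise terms.* Let $B_i:=T_{2^i}\setminus T_{2^{i+1}}$, so that $|B_i|\le q2^i$. Let $V_i$ be the supremum, over $\theta$ and $y$, of the absolute difference between $\#\{t\in B_i:f(\varepsilon_t;w_t(\theta))>y\}$ and its expectation. The condition being counted is a quadratic inequality in $(\boldsymbol z_t,\varepsilon_t)$, so the VC inequality applies.

Let $\xi_t:=\nabla f(\varepsilon_t;0)$, and let $H_t$ be the centered Hessian of $f(\varepsilon_t;\cdot)$ at zero. As $\theta$ ranges over $\mathbb R^p$, the arrays $(w_t,0)_{t\in T_k}$ and $(0,w_tw_t^{\mathrm T})_{t\in T_k}$ span a space of dimension at most $p+p^2$. Let $U_k$ be the length of the projection of $(\xi_t,H_t)_{t\in T_k}$ on this space. Hoeffding's inequality, applied in an orthonormal basis, gives $\Pr[U_k^2>y]\le Ce^{-cy}$.

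Let $\delta,\eta\in(0,1)$ be constants, chosen below. Let $K$ be the least power of two such that $V_i\le\eta2^i$ and $U_{2^i}^2\le\eta^22^i$ whenever $2^i\ge K$. A union bound gives $\Pr[K>y]\le Ce^{-cy}$. With a large constant $C$, put

$$X_T:=CK+C\sum_{t\in T\setminus T_K}\log(2+|\varepsilon_t|).$$

On $\{K\le k\}$, the sum is at most a sum over a fixed set of at most $qk$ indices. This proves uniform boundedness in probability. Under (5), the summands have an exponential moment. Taking $k$ to be a small multiple of $y$ and using Chernoff's bound then gives the exponential tail.

*(c) Proof of* (16)*.* Write $D:=D_T(\theta)$, and let $k\ge K$ be the least power of two with $a_k(\theta)\le\delta$. Either $k=K$ or $a_{k/2}>\delta$, so (19) gives

$$k\le K+C_\delta D.\tag{20}$$

On $T\setminus T_K$ we use (13). On $T_K$ we write $f=\mathrm Ef+(f-\mathrm Ef)$ and apply Lemma 5 to the first term. It remains to bound the centered terms.

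Consider a block $B_i$ with $K\le2^i<k$. There $|f|\le C\log(1+a_{2^i})\le C_\delta\phi(a_{2^i})$. Integrating over the level $y$ bounds the centered sum on $B_i$ by $C_\delta V_i\phi(a_{2^i})$. By (19), these blocks contribute at most $C_\delta\eta D$ in total.

On $T_k$ we have $|w_t|\le\delta$ and $f-\mathrm Ef=\xi_t^{\mathrm T}w_t+\frac12w_t^{\mathrm T}H_tw_t+O(|w_t|^3)$. The centered sum is therefore at most

$$CU_k\sqrt D+C\delta D\le C\eta(k+D)+C\delta D$$

in absolute value. By (20), all centered terms together amount to at most $CK+(C\delta+C_\delta\eta)D$. Choosing first $\delta$ and then $\eta$ small proves (16).

*(d) Proof of* (17)*.* Define $k$ as in (c), but for $\zeta$. The set $T\setminus T_k$ has at most $qk$ elements. By (11), each contributes at most $C\sqrt{\phi(w_t(\zeta))}+C\phi(w_t(\zeta))$. Their total is at most $C\sqrt{kD_T(\zeta)}+CD_T(\zeta)$.

For $t\in T_k$, the gradient of $f$ on the segment from $w_t(\theta')$ to $w_t(\theta)$ differs from $\xi_t$ by at most $C\sqrt{\phi(w_t(\theta))}+C|w_t(\zeta)|$. By the Cauchy–Schwarz inequality, these indices contribute at most

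$$C\sqrt{D_T(\zeta)}\Big(U_k+\sqrt{D_T(\theta)}+\sqrt{D_T(\zeta)}\Big).$$

Since $U_k^2\le k\le X_T+CD_T(\zeta)$, we obtain (17).

*(e) Proof of* (18)*.* Take $T=\{1,\ldots,n\}$. Applying (13) on $\mathcal L_1$ and (16) on $T_2$, and using $\nu>1$, we get

$$S_n(\theta)\ge\sum_{t\in\mathcal L_1}\phi(\boldsymbol z_t\theta_{1:q})-\frac{q\nu}2\phi(\theta_p)+cD_n(\theta)-X',\tag{21}$$

where $X':=X_{T_2}+C\sum_{t\in\mathcal L_1}\log(2+|\varepsilon_t|)$.

Let $N$ be a large integer constant, let $k:=q^2N+2$, and let $r^2:=\sum_{t\in T_k}(\boldsymbol z_t\theta_{1:q})^2$. By (19), (10) and the inequality $x\ge N\log(1+x/N)$,

$$D_n(\theta)\ge N\phi(a_k)+\frac{r^2}{1+a_k^2}\ge N\phi(r)-N\log N.$$

For $n\ge N$, Bernoulli's inequality also gives $D_n(\theta)\ge n\phi(\theta_p)\ge N\phi(\sqrt n\,\theta_p)-N\log N$. If $N$ is large enough, half of the term $cD_n$ in (21) is therefore at least

$$q\,\phi(r)+\Big(1+\frac{q\nu}2\Big)\phi(\sqrt n\,\theta_p)-C.$$

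Now stack the $q$ rows in $\mathcal L_1$ on the $q$ rows of $(\sum_{t\in T_k}\boldsymbol z_t^{\mathrm T}\boldsymbol z_t)^{1/2}$. Let $W_n$ consist of $q$ of these rows with maximal volume. The rows in $T_2\setminus T_k$ are bounded in number, and they are bounded combinations of those in $\mathcal L_1$. Hence $c|\boldsymbol Z_n\boldsymbol b|\le|W_n\boldsymbol b|\le|\boldsymbol Z_n\boldsymbol b|$ for all $\boldsymbol b$. Moreover,

$$\sum_{l=1}^q\phi\big((W_n\theta_{1:q})_l\big)\le\sum_{t\in\mathcal L_1}\phi(\boldsymbol z_t\theta_{1:q})+q\,\phi(r).$$

This proves (18), with $n_0:=\max(N,q+2)$, after we increase $X_n$ by $X'+C$. The tail bounds are unaffected. □

The next lemma is deterministic, and its constants depend only on $q$. It provides a sparse family of checkpoints with the following property. A vector that is small between two consecutive checkpoints can be replaced by one that nearly agrees with it on the past and is small on the entire future.

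**Lemma 7.** *Let $\boldsymbol Z_m$ have rank $q$. There are a constant $\chi\in(0,1)$ and sets of integers $\{m\}=\mathcal M_0\subseteq\mathcal M_1\subseteq\cdots\subseteq[m,\infty)$, with $m+k\in\mathcal M_k$ and $|\mathcal M_k|\le e^{Ck^2}$, for which the following holds. For $n\ge m$, put*

$$n_k:=\max\{t\in\mathcal M_k:t\le n\},\qquad J_k:=(n_k,n_{k+1}].$$

*Suppose that $\theta\in\mathbb R^p$ satisfies $D_{n_k}(\theta)\le2^{k+1}$ and $D_{J_k}(\theta)\le\Delta$, where $1\le\Delta\le2^{k+1}$. Then there is a $\zeta\in\mathbb R^p$ with*

$$\|\zeta-\theta\|_{n_k}\le\tfrac14,\qquad D_{J_{k+h}}(\zeta)\le C\Delta\chi^h\quad\text{for all }h\ge0.$$

(In the sequence $n_k$, the term with $k=0$ is $m$; it is unrelated to the constant $n_0$ of Lemma 6.)

*Proof.* *(a) One step.* Put $\kappa:=8p^3$. Given an integer $u\ge m$ and a number $L\ge2$, we construct a set $\mathcal C(u,L)$ of at most $CL^2$ integers greater than $u$ with the following property.

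(∗) Let $u\le u'\le n$, and suppose that $(u',n]$ contains no element of $\mathcal C(u,L)$. If $\|\theta\|_u\le e^L$ and $D_{(u,u']}(\theta)\le\delta$, where $1/L\le\delta\le L$, then some $\zeta$ satisfies $\|\zeta-\theta\|_u\le1/L$ and $D_{(u,n]}(\zeta)\le\kappa\delta$.

For each power of two $\delta'\in[1/L,2L]$ and each $t\ge u$, let

$$E_t:=\{\zeta:\|\zeta\|_u\le e^L,\ D_{(u,t]}(\zeta)\le\delta'\},\qquad E_t':=E_t\cup\{\zeta:\|\zeta\|_u\le1/(2pL)\}.$$

These sets are compact and decrease with $t$. Let $\omega_t$ be the largest absolute determinant of $p$ members of $E_t'$, in coordinates that are orthonormal for $\|\cdot\|_u$. Then $\omega_t$ is non-increasing and lies in $[(2pL)^{-p},e^{pL}]$. Let $\mathcal C(u,L)$ contain every $t$ at which $\lfloor\log_2\omega_t\rfloor$ decreases, for any of the values $\delta'$. There are $O(L\log L)$ such times.

To verify (∗), take $\delta'\in[\delta,2\delta)$. Then $\theta\in E_{u'}$ and $\omega_{u'}\le2\omega_n$. Choose $e_1,\ldots,e_p\in E_n'$ attaining $\omega_n$. By Cramer's rule, $\theta=\sum_lc_le_l$ with $|c_l|\le2$. Let $\zeta$ be the part of this sum with $e_l\in E_n$. The omitted part has norm at most $1/L$, and (10) gives $D_{(u,n]}(\zeta)\le(2p)^2p\,\delta'\le\kappa\delta$.

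*(b) The checkpoints.* Put $L_k:=\kappa2^{k+2}$. Let $\mathcal M_{k+1}$ be the union of $\mathcal M_k$, $\{m+k+1\}$ and all $\mathcal C(u,L_k)$ with $u\in\mathcal M_k$. Then $|\mathcal M_k|\le e^{Ck^2}$. For every $i$, property (∗) applies with $u=n_i$, $u'=n_{i+1}$ and $L=L_i$.

*(c) Iteration.* Put $\chi:=1-1/(2\kappa)$, $\Delta_h:=2\kappa\Delta\chi^h$ and $\zeta^0:=\theta$. We construct $\zeta^1,\zeta^2,\ldots$ such that, for all $h\ge0$,

$$\|\zeta^{h+1}-\zeta^h\|_{n_{k+h}}\le\frac1{L_{k+h}},\qquad D_{J_{k+h}}(\zeta^{h+1})\le\Delta_h,\qquad D_{(n_{k+h+1},n]}(\zeta^{h+1})\le\Delta_{h+1}.\tag{22}$$

Suppose that $\zeta^h$ has been constructed. We have $\|\zeta^0\|_{n_k}\le e^{2^k}$, and by (22) each step increases $\|\zeta^i\|_{n_{k+i}}$ by at most $1+e^{\Delta_0/2}$. Hence

$$\|\zeta^h\|_{n_{k+h}}\le(2h+1)\exp(\kappa2^{k+1})\le e^{L_{k+h}}.$$

Also $\Delta\chi^h\in[1/L_{k+h},L_{k+h}]$. There are two cases.

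If $D_{J_{k+h}}(\zeta^h)\le\Delta\chi^h$, as it is for $h=0$, we obtain $\zeta^{h+1}$ from (∗). It satisfies $D_{(n_{k+h},n]}(\zeta^{h+1})\le\Delta_h/2\le\Delta_{h+1}$, which gives (22).

Otherwise $h\ge1$, and we put $\zeta^{h+1}:=\zeta^h$. The previous step gives $D_{(n_{k+h},n]}(\zeta^h)\le\Delta_h$. More than $\Delta\chi^h$ of this sum comes from $J_{k+h}$, so the rest is at most $\Delta_h-\Delta\chi^h=\Delta_{h+1}$. Again (22) holds.

Stop when $n_{k+h}=n$, and let $\zeta$ be the last vector. Summing the first bound in (22) gives $\|\zeta-\zeta^h\|_{n_{k+h}}\le2^{-h}/4$. The case $h=0$ is the first claim. By (10), we also get $D_{J_{k+h}}(\zeta)\le2\Delta_h+4^{-h}\le5\kappa\Delta\chi^h$. □

For $2\le j\le q$, let $I_n(a)$ be the integral of $e^{-\Lambda_n}$ over the slice $\{\theta\in\Theta:\theta_j=a\}$. Then

$$G_{n,j}=\log\int_{\mathbb R}I_n(a)\,da-\log I_n(-\beta_j).\tag{23}$$

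**Lemma 8.** *Let $m$ be large enough for* (18)*, and put $v:=v_{m,j}$. There is a random variable $Y\in[0,\infty]$ such that the following hold for all $n\ge m$.*

*(a) Every minimizer $\widehat\theta_n$ of $\Lambda_n$ satisfies $\|\widehat\theta_n\|_m\le e^{C(1+Y)}$.*

*(b) If $v_{n,j}\ge v/2$, then for all real $a$ and all $|a'|\le v$,*

$$I_n(a)\le\frac{e^{C(1+Y)}}{1+a^2/v^2}\,I_n(a').$$

*Under* (5)*, $\Pr[Y>y]\le Ce^{-cy}$. For $n=m$, both claims hold with $X_m$ in place of $Y$.*

*Proof.* Take the sets of Lemma 7. Let $Y$ be the supremum of $X_{(t,t']}-C_1k^2$ over $k\ge0$ and $t<t'$ in $\mathcal M_k\cup\{0\}$. If $C_1$ is large, Lemma 6 and a union bound give the tail of $Y$. When $n=m$, every $n_k$ equals $m$ and every $J_k$ is empty, so the argument below uses only $X_m$.

Fix $n$. Let $\tau\in(0,1)$ be a small constant with $(1+\tau)^2\chi\le1$. Until $\tau$ is chosen, no other constant will depend on it. Let $\Theta_k$ consist of those $\theta\in\Theta$ for which $k$ is the largest integer with $1+D_{n_k}(\theta)\ge(1+\tau)^k$. These sets partition $\Theta$. With $d:=(1+\tau)^k$, every $\theta\in\Theta_k$ satisfies

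$$D_{n_k}(\theta)\ge d-1,\qquad D_{J_k}(\theta)\le\tau d,\qquad D_{n_{k+h}}(\theta)\le d(1+\tau)^h\quad(h\ge1).\tag{24}$$

*Step 1: translations.* Fix $k$. Call the preimages under $A_{n_k}$ of the unit lattice cubes *cells*. For each cell $Q$ that meets $\Theta_k$, we find one vector $\zeta$ such that, for all $\theta\in Q$ and $h\ge0$,

$$\|\theta-\zeta\|_{n_k}\le C,\qquad D_{J_{k+h}}(\zeta)\le C(1+\tau d)\chi^h,\qquad\theta_p-\zeta_p\text{ lies between }0\text{ and }\theta_p.\tag{25}$$

Apply Lemma 7, with $\Delta=1+\tau d$, to one point of $Q\cap\Theta_k$. Cells have bounded diameter in $\|\cdot\|_{n_k}$, so this gives the first two properties.

For the third, note that the last coordinate ranges on $Q$ over an interval of length $n_k^{-1/2}$ that does not have zero in its interior. Let $e$ be the endpoint nearest to zero, and project $\zeta_p$ on the segment between $0$ and $e$. This increases neither $|\zeta_p|$ nor $|\zeta_p-e|$, so the first two properties persist, and the third now holds.

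In the situation of (b), suppose that $Q\cap\Theta_k$ meets the slice $\theta_j=a$. Then we can also arrange that $\zeta_j=a-a'$, as follows. Choose the initial point in the slice, so that $|\zeta_j-a|\le v/4$ by (2). Again by (2), some vector $\psi$ has $\|\psi\|_n=1$ and $\psi_j=v_{n,j}\ge v/2$. Lemma 7, with $\Delta=1$, turns it into a vector $\bar\psi$ with

$$\bar\psi_j\ge v/4,\qquad\|\bar\psi\|_{n_k}\le5/4,\qquad D_{J_{k+h}}(\bar\psi)\le C\chi^h.$$

Before projecting the last coordinate, add to $\zeta$ the multiple of $\bar\psi$ that makes $\zeta_j=a-a'$. The multiplier is at most 5 in absolute value, so (25) still holds by (10).

*Step 2: comparison.* Let $\theta\in Q\cap\Theta_k$ and $\theta':=\theta-\zeta$. By (25), $\theta'\in\Theta$, and the last term of (14) is no larger at $\theta'$ than at $\theta$.

On the first $n_k$ samples, use (18) for $\theta$, and use (17) to compare $\theta'$ with zero. Since $X_{n_k}\le Y+C_1k^2$,

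$$S_{n_k}(\theta)-S_{n_k}(\theta')\ge\Phi_{n_k}(\theta)+cd-C(1+Y+k^2).$$

The remaining samples are covered by the blocks $J_{k+h}$. By (17), (24) and (25), they contribute at most

$$C\sum_{h\ge0}\sqrt{(1+\tau d)\chi^h\big(d(1+\tau)^{h+1}+Y+(k+h+1)^2\big)}\le C\sqrt{(1+\tau d)(d+Y+k^2)}$$

in absolute value. This is at most $C(\sqrt\tau\,d+\tau^{-1/2}+Y+k^2)$. Now choose $\tau$ so that $C\sqrt\tau\le c/2$. Since $d$ grows exponentially in $k$, we conclude that

$$\Lambda_n(\theta)-\Lambda_n(\theta')\ge\Phi_{n_k}(\theta)+k-C(1+Y).\tag{26}$$

*Step 3: conclusions.* For a minimizer, the left-hand side of (26) is at most zero. Hence $\phi(A_{n_k}\widehat\theta_n)\le\Phi_{n_k}(\widehat\theta_n)\le C(1+Y)$. Since $\|\cdot\|_m\le\|\cdot\|_{n_k}$, this proves (a).

For (b), the translation by $-\zeta$ maps the part of $Q\cap\Theta_k$ in the slice at $a$ into the slice at $a'$, and it preserves volume. By (26), this part contributes to $I_n(a)$ at most

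$$e^{C(1+Y)-k}\,I_n(a')\sup_Qe^{-\Phi_{n_k}}.$$

Let $\boldsymbol U$ be a vector of $p$ independent standard Cauchy variables. Since $\phi$ is Lipschitz, $\sup_Qe^{-\Phi_{n_k}}\le C\Pr[A_{n_k}^{-1}\boldsymbol U\in Q]$. The cells that meet the slice lie in the slab $|\theta_j-a|\le Cv$.

The variable $(A_{n_k}^{-1}\boldsymbol U)_j$ is Cauchy, with scale equal to the $\ell_1$ norm of row $j$ of $A_{n_k}^{-1}$. By (2) and Lemma 6, this scale is within a constant factor of $v_{n_k,j}\in[v/2,v]$. The slab therefore has probability at most $C/(1+a^2/v^2)$. Summing over the cells and then over $k$ proves (b). □

*Proof of Theorem 1.* The maximizer exists because $\ell(x,s)\ge\log|(x,s)|$ and the design has full rank. Part (a) follows from Lemma 8(a) with $n=m$, together with (2). Inequality (6) follows from Lemma 8(a) and the tail of $Y$.

For the almost sure rate, let $m_i$ be the first admissible $m$ with $v_{m,j}\le2^{-i}$, and let $Y_i$ be the corresponding variable of Lemma 8. By the Borel–Cantelli lemma, $Y_i\le C\log i$ for all large $i$, almost surely. Given a large $n$, choose $i$ with $2^{-i-1}<v_{n,j}\le2^{-i}$. Then $m_i\le n$ and $v_{m_i,j}\le2v_{n,j}$. Hence

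$$|\widehat\beta_{n,j}-\beta_j|\le v_{m_i,j}\|\widehat\theta_n\|_{m_i}\le Cv_{n,j}\,i^C,$$

and $i\le\log_2(1/v_{n,j})$. □

*Proof of Theorem 2.* Write $\bar I:=\int I_n(a)\,da$. In Lemma 8(b), first set $a'=0$ and integrate over $a$. Then fix $a$ and average over $|a'|\le v$. This gives

$$\bar I\le\pi v\,e^{C(1+Y)}I_n(0),\qquad I_n(a)\le\frac{v\,e^{C(1+Y)}}{2(v^2+a^2)}\,\bar I.$$

By (23), the two stated inequalities hold with $R_n=C(1+Y)$. Taking $m=n$, with $X_n$ in place of $Y$, gives the bound in probability. Taking $m=m_i$ as in the previous proof gives the almost sure bound under (5). The smaller of the two choices of $R_n$ satisfies both. Thus $G_{n,j}\to-\infty$ if $\beta_j=0$ and $G_{n,j}\to+\infty$ otherwise, in probability or almost surely, respectively.

Finally, suppose that $v_{n,j}\ge v>0$ for all large $n$. By (2), the nested compact sets $\{\boldsymbol b:b_j=v,\ |\boldsymbol Z_n\boldsymbol b|\le1\}$ are non-empty, so they have a common point $\boldsymbol b$. For Gaussian noise of variance $\sigma^2$, the Kullback–Leibler divergence between the laws of $\boldsymbol y_{1:n}$ under $\boldsymbol\beta=\boldsymbol0$ and $\boldsymbol\beta=\boldsymbol b$ is at most $1/(2\sigma^2)$ for all $n$. No method can then decide correctly about covariate $j$ with probability tending to one under both. □

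*Proof of Corollary 3.* There are $\delta>0$ and $\pi_1<\pi_2<\nu/(\nu+1)$ such that every interval of length $2\delta$ has $F$-mass at most $\pi_1$. By the VC inequality, with probability at least $1-Ce^{-cn}$, every $\boldsymbol b$ leaves at most $\pi_2n$ residuals $r_t$ in $[-\delta,\delta]$. On this event,

$$s\frac{\partial}{\partial s}\sum_{t\le n}\ell(r_t,s)=\sum_{t\le n}\Big(\frac{(\nu+1)s^2}{s^2+r_t^2}-\nu\Big)\le n\Big((\nu+1)\Big(\pi_2+\frac{s^2}{\delta^2}\Big)-\nu\Big).$$

The right-hand side is negative for $s\le2s_1$, where $s_1>0$ is a small constant. So the likelihood increases in $s$ on $(0,2s_1]$ for every $\boldsymbol b$. Imposing $s\ge s_1$ therefore leaves the maximizers unchanged, and it changes each $M_n(\gamma)$ by a factor of at most two. Almost surely, the event holds for all large $n$. □

*Proof of Theorem 4.* *(a)* Consider a group of $N$ responses with a common fitted location $\mu$. Let $e$ be the number of positive responses minus the number of negative ones. The loss of the group is $N\bar\ell(\mu,s)-eH(\mu,s)$, where

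$$\bar\ell=\frac{\nu+1}4\log\big[(s^2+\mu^2-a^2)^2+4a^2s^2\big]-\nu\log s,\qquad H=\frac{\ell(a+\mu,s)-\ell(a-\mu,s)}2.$$

The function $H$ is bounded, odd in $\mu$, and positive for $\mu>0$. Also $\bar\ell\ge\frac{\nu+1}2\log(2a)+\frac{1-\nu}2\log s$, with equality exactly when $\mu^2+s^2=a^2$. Under either hypothesis, the minimizers of $\bar\ell$ therefore form a compact set that is symmetric in $\mu$ and contains $(\pm\sqrt{a^2-s_0^2},s_0)$. Let $H^*>0$ be the maximum of $H$ on this set.

Let $e_0$ and $e_1$ be the values of $e$ for the even and the odd samples; both are $O_P(\sqrt n)$. The full model gives the two groups separate locations. Hence

$$\begin{aligned}\log M_n(\{1,2\})&=-n\min\bar\ell+(|e_0|+|e_1|)H^*+o_P(\sqrt n),\\ \log M_n(\{1\})&=-n\min\bar\ell+|e_0+e_1|H^*+o_P(\sqrt n).\end{aligned}$$

For the lower bounds, integrate over a $1/n$-neighborhood of the best minimizer. For the upper bounds, note that $\bar\ell\ge\log|(\mu,s)|-C$, so the integral outside any fixed neighborhood of the minimizers is exponentially smaller.

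By the central limit theorem, $G_{n,2}/\sqrt n$ converges in distribution to $H^*(|N_0|+|N_1|-|N_0+N_1|)$, where $N_0$ and $N_1$ are independent centered Gaussian variables. This limit is positive with probability $1/2$.

*(b)* Let $\delta_k:=\exp((k!)^2)$ and $\Pr[\varepsilon_t=\delta_{2^r}]=2^{-r}$ for $r\ge1$. Let $B_k:=\delta_{\bar k}$, where $\bar k$ is the least power of two with $\bar k\ge k$, and let $\Pi_k:=B_1\cdots B_k$. Take $\boldsymbol\beta=\boldsymbol0$ and

$$\boldsymbol z_1=(1,0,0),\qquad\boldsymbol z_{2k}=(1,\delta_k,\Pi_k\delta_k/B_k),\qquad\boldsymbol z_{2k+1}=(1,0,\Pi_k).$$

These three rows give $v_{2k+1,2}\le4/\delta_k$ and $v_{2k+1,3}\le2/\Pi_k$, so (3) holds.

Consider the event that, for some $k\in(2^{r-1},2^r]$, we have $\varepsilon_{2k+1}=B_k$ while all earlier noise terms are at most $\delta_{2^{r-1}}\le\delta_{k-1}$. Its probability is at least $\frac12(1-2^{1-r})^{2^{r+1}}$, which tends to $e^{-4}/2$. With positive probability, it therefore occurs for infinitely many $r$.

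At such a time $n=2k+1$, the vector $\boldsymbol b=(0,-1,B_k/\Pi_k)$ leaves all residuals at most $2\delta_{k-1}+1$ in absolute value. With $s=s_0$, its loss is $O(k\log\delta_{k-1})=o(\log\delta_k)$. Since $\ell(x,s)\ge\log\max(|x|,s_0)$, all residuals of $\widehat{\boldsymbol\beta}_n$ must then be $o(\delta_k)$.

Row 1 now gives $\widehat\beta_{n,1}=o(\delta_k)$. Row $2k+1$ gives $\Pi_k\widehat\beta_{n,3}/B_k\to1$. Row $2k$ then gives $\widehat\beta_{n,2}\to-1$ along these times, although $\beta_2=0$. □
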